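# Sharp Contrast-Independent Complexity of Conforming Finite Elements for Planar Elliptic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet eigenvalues of $-\nabla\cdot(\rho\nabla)$ on a Lipschitz polygon, where the scalar coefficient $\rho$ is constant on the cells of a fixed triangulation and has arbitrary jumps. We prove that the first $k$ eigenvalues can be computed to relative accuracy $\varepsilon$ with $O(\varepsilon^{-1})$ linear elements and $O(\varepsilon^{-1})$ operations in exact arithmetic. The constants depend only on $k$ and the triangulation. Neither quasi-monotonicity nor a spectral gap is assumed. The proof rests on a weighted $W^{2,1}$ estimate that is uniform in $\rho$. In the worst case over $\rho$, no conforming piecewise polynomial Galerkin method has a better order, whatever its degrees and element shapes. An adaptive loop that bisects each element a bounded number of times per pass may have to visit $c\varepsilon^{-2}$ elements in total. In three dimensions, conforming elements on bisection meshes do not converge uniformly in $\rho$ at any rate.

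**Keywords:** PDE eigenvalue problems, discontinuous coefficients, adaptive finite elements, multilevel method, optimal complexity

## 1 Introduction

The eigenvalues of a composite medium are hard to compute because the eigenfunctions are singular where several materials meet. At a checkerboard point of contrast $\mu$, the leading singularity is $r^\nu$ with $\nu$ of order $\mu^{-1/2}$ [2]. The usual remedy is the adaptive finite element loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$

Optimal rates and asymptotically optimal cost are known for model eigenvalue problems [3, 4]. Gaspoz and Morin [5] show that each fixed interface singularity can be approximated at the full rate, and Zhang [6] determines the optimal element density for the checkerboard benchmark. These results do not control the error constants as $\nu\to0$. Uniform regularity is known when the coefficient is quasi-monotone around each vertex [7]. This paper asks what an eigenvalue costs when the jumps are unrestricted and the constants must not depend on them.

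Most work on jumps concerns the algebraic problem on a given mesh. Oswald [8] shows that the standard multilevel splitting is not uniformly stable. Chen, Holst, Xu and Zhu [9] bound its effective condition number on bisection meshes up to logarithms. Guo, Liang and Xu [1] construct a local multilevel Jacobi–Davidson method with linear cost per iteration. For a sufficiently fine initial mesh, they bound its convergence factor in terms of

$$C_h^\rho=\min\{|\log h_{\min}|^2,\rho_{\max}\}.$$

For planar linear systems, a weight-independent solver of linear cost follows from [10, 11]. None of this says how many unknowns, or how small an $h_{\min}$, a given accuracy requires.

On the adaptive side, the residual estimator is robust under quasi-monotonicity [12]. Chen and Dai [13] restore reliability in general by inserting coefficient ratios at singular nodes. For Poisson's equation, Diening, Kreuzer and Stevenson [14] prove instance optimality of a modified maximum marking, and Li [15] proves rate optimality with standard maximum marking. Such theorems compare an algorithm with the best meshes. They leave open how good the best meshes are as the contrast grows.

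We settle this for scalar coefficients that are constant on the cells of a fixed planar triangulation.

- Explicit meshes with $O(\varepsilon^{-1})$ elements give the first $k$ eigenvalues to accuracy $\varepsilon$, and a nested iteration computes them in $O(\varepsilon^{-1})$ exact operations, uniformly in $\rho$ (Theorem 1).
- From a suitable starting mesh and block of eigenfunctions, both of bounded size, maximum marking also needs only $O(\varepsilon^{-1})$ elements (Theorem 2).
- Higher degrees and anisotropic elements cannot improve this order. In the worst case, Dörfler marking with the same indicator needs $c\varepsilon^{-3/2}$ elements, and every loop with boundedly many bisections per element and pass visits $c\varepsilon^{-2}$ elements (Theorem 3).
- There is no uniform result for conforming elements on three-dimensional bisection meshes (Theorem 4).

The main new observation is that a singular mode $r^\nu\varphi$ with small $\nu$ can only be weakly excited by an $L^2$ source. Its energy norm on each dyadic annulus is $O(\nu)$, and this compensates for the $1/\nu$ annuli that it occupies.

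Section 2 fixes the setting and Section 3 describes the methods. Section 4 proves the uniform regularity estimates. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with a conforming triangulation $\mathcal T_0$. We call its triangles *cells* and write $\mathcal Z$ for its set of vertices. Consider

$$-\nabla\cdot(\rho\nabla u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\rho$ is a positive constant on each cell. Scaling $\rho$ does not change relative errors, so we normalize $\min\rho=1$.

The constants $c,C$ depend only on $\mathcal T_0$. The constants $c_k,C_k$ may also depend on $k$ and, for the adaptive loop, on the marking parameter. None depends on $\rho$.

Put $V=H_0^1(\Omega)$, $a_\rho(u,v)=\int_\Omega\rho\nabla u\cdot\nabla v$ and $b(u,v)=\int_\Omega uv$, with norms $\|\cdot\|_A$ and $\|\cdot\|_0$. The eigenpairs $(\lambda_i,u_i)$ of (1) are ordered increasingly and are $b$-orthonormal. Comparison with the Dirichlet Laplacians of $\Omega$ and of a cell on which $\rho=1$ gives

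$$ci\le\lambda_i\le Ci. \tag{2}$$

For a closed subspace $W\subset V$, let $\lambda_i(W)$ be its Ritz values, with $\lambda_i(W)=\infty$ for $i>\dim W$. Define $G_W:L^2(\Omega)\to W$ by $a_\rho(G_Wf,v)=b(f,v)$ for $v\in W$. Put $G=G_V$ and

$$\kappa(W)=\sup_{\|f\|_0=1}\|Gf-G_Wf\|_A^2=\|G-G_W\|_{L^2\to L^2}.$$

The min–max principle for $G$ and $G_W$ yields

$$0\le\lambda_i^{-1}-\lambda_i(W)^{-1}\le\kappa(W). \tag{3}$$

We fix a matching labeling of $\mathcal T_0$, which always exists [16]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. For $\mathcal T\in\mathbb T$, let $V(\mathcal T)\subset V$ be the linear element space, and put $h_T=|T|^{1/2}$. We use two published facts.

**(F1)** ([16]; [14, Section 2.4].) Suppose that $\mathcal T$ arises from $\mathcal T_0$ by successive refinements, each the coarsest conforming one that bisects some marked triangles or edges. Then $\#\mathcal T-\#\mathcal T_0$ is at most $C$ times the total number marked. A single such refinement halves each edge at most once.

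**(F2)** (Koutis and Miller [10].) Let $L$ be a symmetric positive definite, diagonally dominant matrix of order $N$, with nonpositive off-diagonal entries and a planar graph. Given $y$, a vector $x$ with $\|x-L^{-1}y\|_L\le\frac12\|L^{-1}y\|_L$ can be computed in $O(N)$ operations, independently of the entries.

We count operations in exact real arithmetic. An evaluation of an elementary function, or a symmetric eigenproblem of order at most $C_k$, counts as one operation. Fact (F2) is needed only for the operation count.

## 3 The multilevel method on graded meshes

Choose $r_0>0$ so that the discs $B(z,3r_0)$, $z\in\mathcal Z$, are disjoint and each meets only the cells containing its centre. Around $z$ we use polar coordinates $(r,\alpha)$ and the variable $t=\log(r_0/r)$. The angle ranges over a circle or an arc $I_z$, which the cells divide into arcs shorter than $\pi$. The angular eigenproblem is

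$$\int_{I_z}\rho\varphi'\psi'\,d\alpha=\nu^2\int_{I_z}\rho\varphi\psi\,d\alpha\qquad\forall\psi, \tag{4}$$

with periodic conditions at interior vertices and Dirichlet conditions at boundary vertices.

Discretize (4) with one linear element per arc. Let $\Sigma$ consist of $1$ and all $\sigma\in(0,1]$ for which $\sigma^2$ is a discrete eigenvalue at some vertex. Then $\#\Sigma\le C$. Define

$$w(t)=\sum_{\sigma\in\Sigma}\sigma e^{-\sigma t/4}.$$

This function depends on $\rho$, but it always satisfies

$$-\tfrac14w\le w'\le0,\qquad e^{-t/4}\le w(t)\le\frac C{1+t},\qquad\sum_{j\ge0}w(j)\le C. \tag{5}$$

**Definition 3.1 (The graded mesh $\mathcal G_n$).** For an integer $n\ge1$, let $r_n(x)$ be $\operatorname{dist}(x,\mathcal Z)$ truncated to the interval $[r_0e^{-2n},r_0]$, and put

$$H_n(x)=r_n(x)\Big(1+n\,w\big(\log(r_0/r_n(x))\big)\Big)^{-1/2}.$$

Start from $\mathcal T_0$ or from $\mathcal G_{n/2}$. While some triangle $T$ with barycentre $x_T$ has $\operatorname{diam}T>H_n(x_T)/2$, bisect it and restore conformity. The result is $\mathcal G_n$.

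On a mesh $\mathcal T$ we precondition, as in [11], with the graph form

$$\ell(v,v)=\sum_{T\in\mathcal T}\rho_T\sum_{\text{edges }xy\text{ of }T}(v(x)-v(y))^2.$$

By shape regularity it is equivalent to $\|v\|_A^2$ on $V(\mathcal T)$, and its matrix satisfies the hypotheses of (F2). For an $m$-dimensional space $X$ with $b$-orthonormal Ritz pairs $(\xi_i,x_i)$, we write

$$R_i(v)=a_\rho(x_i,v)-\xi_i\,b(x_i,v).$$

The following algorithm combines nested iteration [17] with a preconditioned block iteration of the kind studied in [18].

**Algorithm 1 (Nested block iteration).** The parameters are integers $m_*\ge k$, $n_0$, $J$ and $N=2^Ln_0$.

- **Step 1.** Solve the discrete eigenproblem on $\mathcal G_{n_0}$. Choose $m\in[k,m_*]$ to maximize the gap between the $m$-th and $(m+1)$-th discrete eigenvalues. Let $X$ be the span of the first $m$ eigenvectors.
- **Step 2.** For $n=2n_0,4n_0,\dots,N$, construct $\mathcal G_n$ from $\mathcal G_{n/2}$ and perform Step 3 $J$ times.
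- **Step 3.** For $i\le m$, compute an approximation $d_i$, with relative error at most $\frac12$ in the $\ell$-norm, to the solution of $\ell(d,\cdot)=R_i$ in $V(\mathcal G_n)$. Replace $X$ by the span of the first $m$ Ritz vectors of $X+\operatorname{span}\{d_1,\dots,d_m\}$.
- **Step 4.** Return $X$ and its Ritz values $\xi_i$.

We also analyze the usual adaptive loop. Let $(\xi_i,x_i)$, $i\le m$, be the first discrete eigenpairs on a mesh $\mathcal T_l$. For an interior edge $E$, put $\rho_E=\max_{T\supset E}\rho_T$ and

$$\eta_l^2(E)=\sum_{i\le m}\Big(\sum_{T\supset E}\frac{h_T^2}{\rho_T}\|\xi_ix_i\|_{0,T}^2+\frac{|E|}{\rho_E}\big\|[\![\rho\,\partial_{\mathbf n}x_i]\!]\big\|_{0,E}^2\Big),\qquad M_l=\max_E\eta_l(E).$$

These are the weights of [12], without the extra factors at singular nodes used in [1, 13].

**Algorithm 2 (Adaptive loop).** Fix $\theta\in(0,1]$. Take $m$ from Step 1 of Algorithm 1 and put $\mathcal T_1=\mathcal G_{n_0}$. For $l=1,2,\dots$, compute the first $m$ eigenpairs on $\mathcal T_l$ and mark

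$$\mathcal M_l=\{E:\eta_l(E)\ge\theta M_l\}.$$

Let $\mathcal T_{l+1}$ be the coarsest conforming refinement that bisects these edges.

## 4 Preliminaries on uniform regularity

Throughout this section, $u=Gf$ with $\|f\|_0=1$, so that $\|u\|_A\le C$. We first bound the flux by applying the truncation method of Boccardo and Gallouët [19] in each cell.

**Lemma 1.** It holds that $\|\rho\nabla u\|_{L^1(\Omega)}\le C$.

*Proof.* Fix a cell $K$ and a median $\bar u$ of $u$ on $K$. On $\Omega$, put $y=\rho_K(u-\bar u)$ and $y_s=\max\{-s,\min\{s,y\}\}$ for $s>0$. After subtracting its constant boundary value, $y_s$ belongs to $V$ and is bounded by $2s$. We use it as a test function. The integrand $\rho\nabla u\cdot\nabla y_s$ is nonnegative and equals $|\nabla y_s|^2$ on $K$, so

$$\int_K|\nabla y_s|^2\le2s\|f\|_{L^1}\le Cs.$$

Since $y_s$ has median zero on $K$, the Sobolev–Poincaré inequality gives $\|y_s\|_{L^4(K)}^4\le Cs^2$. Hence $|K\cap\{|y|>s\}|\le Cs^{-2}$, and by the Cauchy–Schwarz inequality

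$$\int_{K\cap\{s<|y|\le2s\}}|\nabla y|\le Cs^{-1/2}.$$

The set $\{|y|\le1\}$ contributes at most $C$. Sum over $s=1,2,4,\dots$ and over the cells. ∎

Fix $z\in\mathcal Z$. Let $(\nu_i^2,\varphi_i)$ be the eigenpairs of (4), ordered increasingly and orthonormal for the norm $\|\varphi\|_\rho^2=\int\rho\varphi^2\,d\alpha$. We call a mode *slow* if $0<\nu_i\le\frac12$ and *fast* if $\nu_i>\frac12$.

**Lemma 2.** There are at most $C$ slow modes. Each satisfies $\|\varphi_i\|_\infty\le\sqrt{2\pi}\,\nu_i$, and $\nu_i\le\sigma\le2\nu_i$ for some $\sigma\in\Sigma$.

*Proof.* The function $\varphi_i$ has a zero, by the boundary condition or by orthogonality to constants. Since $\rho\ge1$,

$$\|\varphi_i\|_\infty\le\int|\varphi_i'|\,d\alpha\le\sqrt{2\pi}\,\|\varphi_i'\|_\rho=\sqrt{2\pi}\,\nu_i.$$

Let $\Pi$ be linear interpolation on the arcs. Each arc is shorter than $\pi$ and carries a constant coefficient. Therefore $\|(\Pi\varphi)'\|_\rho\le\|\varphi'\|_\rho$ and $\|\varphi-\Pi\varphi\|_\rho\le\|\varphi'\|_\rho$.

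On the span of the modes up to a slow $\varphi_i$, this gives $\|\Pi\varphi\|_\rho\ge\frac12\|\varphi\|_\rho$. So $\Pi$ is injective there, which bounds the number of slow modes. By the min–max principle, the discrete eigenvalue with the same index lies in $[\nu_i^2,4\nu_i^2]$. ∎

For $j\ge0$, let $A_j=A_{z,j}$ be the part of $\Omega$ where $j<t<j+1$.

**Lemma 3 (Decay at a vertex).** There is a constant $u_z$, equal to zero at a boundary vertex, such that

$$\|\rho^{1/2}\nabla u\|_{0,A_j}\le Cw(j),\qquad\|\rho^{1/2}r^{-1}(u-u_z)\|_{0,A_j}\le C\qquad(j\ge0).$$

*Proof.* Expand $u=\sum_iU_i(t)\varphi_i(\alpha)$ for $t>0$. Then

$$\|\rho^{1/2}\nabla u\|_{0,A_j}^2=\sum_i\int_j^{j+1}\big(|U_i'|^2+\nu_i^2U_i^2\big)\,dt, \tag{6}$$

and

$$-U_i''+\nu_i^2U_i=f_i:=r^2\int f\varphi_i\,d\alpha.$$

Parseval's identity gives $\sum_if_i^2=r^4\int f^2\rho^{-1}d\alpha$, and hence

$$\sum_i\int_0^\infty e^{2t}f_i^2\,dt\le C. \tag{7}$$

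For $\nu_i>0$, finiteness of the energy implies

$$U_i=c_ie^{-\nu_it}+p_i,\qquad p_i(t)=\frac1{2\nu_i}\int_0^\infty e^{-\nu_i|t-s|}f_i(s)\,ds,$$

where

$$|p_i'(t)|+\nu_i|p_i(t)|\le\int_0^\infty e^{-\nu_i|t-s|}|f_i(s)|\,ds. \tag{8}$$

*Slow modes.* The bound on $\|\varphi_i\|_\infty$ improves (7) to $\int e^{2t}f_i^2\,dt\le C\nu_i^2$. Thus $\int e^{t/2}|f_i|\,dt\le C\nu_i$, and the right side of (8) is at most $C\nu_ie^{-\nu_it}$.

To bound $c_i$, we use $U_i'=\int\rho\,\partial_tu\,\varphi_i\,d\alpha$. Lemmas 1 and 2 give

$$\int_0^1|U_i'|\,dt\le C\|\varphi_i\|_\infty\|\rho\nabla u\|_{L^1(\Omega)}\le C\nu_i.$$

It follows that $|c_i|(1-e^{-\nu_i})\le C\nu_i$, so $|c_i|\le C$. With the last assertion of Lemma 2, we obtain

$$|U_i|\le C,\qquad|U_i'|+\nu_i|U_i|\le C\nu_ie^{-\nu_it}\le Cw(t). \tag{9}$$

*Fast modes.* Here $e^{t/4}e^{-\nu_i|t-s|}\le e^{s/4}e^{-|t-s|/4}$. Young's convolution inequality and (8) give

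$$\int_0^\infty e^{t/2}\big(|p_i'|^2+\nu_i^2p_i^2\big)\,dt\le C\int_0^\infty e^{t/2}f_i^2\,dt.$$

The weight $e^{t/2}$ at most doubles the energy of $c_ie^{-\nu_it}=U_i-p_i$. Using (6) and (7), we get

$$\sum_{\rm fast}\int_0^\infty e^{t/2}\big(|U_i'|^2+\nu_i^2U_i^2\big)\,dt\le C(1+\|u\|_A^2)\le C. \tag{10}$$

*The zero mode.* It occurs only at an interior vertex. There $U_0'(t)=\int_t^\infty f_0$, so $|U_0'|\le Ce^{-t}$ by (7). We put $u_z=U_0(\infty)\varphi_0$, and note that $|U_0-U_0(\infty)|\le C$.

Both assertions now follow from (6), (9), (10), Parseval's identity and $e^{-t/4}\le w(t)$. ∎

Let $\Omega_*=\Omega\setminus\bigcup_zB(z,r_0)$, and let $\nabla^2$ denote the Hessian taken cell by cell.

**Lemma 4 (Uniform regularity).** It holds that

$$\|\rho^{1/2}\nabla^2u\|_{0,\Omega_*}\le C,\qquad\|\rho^{1/2}r\nabla^2u\|_{0,A_{z,j}}\le Cw(j). \tag{11}$$

Consequently, $Gf$ is continuous for every $f\in L^2(\Omega)$, and

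$$\|Gf\|_{L^\infty(\Omega)}+\|\rho^{1/2}\nabla^2Gf\|_{L^1(\Omega)}\le C\|f\|_0. \tag{12}$$

*Proof.* Let $B$ be a disc of radius $s$ such that $2B$ contains no vertex and meets at most one edge of $\mathcal T_0$. In $2B$, the coefficient and any boundary condition are invariant under translation along that edge. The Caccioppoli estimate for difference quotients in this direction therefore holds with the weight $\rho$ on both sides. The remaining second derivative is determined by $-\Delta u=f/\rho$ in each cell. Hence

$$\|\rho^{1/2}\nabla^2u\|_{0,B\cap\Omega}\le C\big(s^{-1}\|\rho^{1/2}\nabla u\|_{0,2B\cap\Omega}+\|f\|_{0,2B\cap\Omega}\big).$$

Cover $\Omega_*$ by at most $C$ such discs. Cover $A_{z,j}$ by at most $C$ such discs of radius $ce^{-j}$, whose doubles lie in $\{j-1<t<j+2\}$. Lemma 3, the bound $\|u\|_A\le C$ and (5) give (11).

By the Cauchy–Schwarz inequality and (5),

$$\|\rho^{1/2}\nabla^2u\|_{L^1(\Omega)}\le C+C\sum_jw(j)\le C.$$

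The embedding $W^{2,1}(K)\subset C(\overline K)$ on each cell completes the proof. ∎

## 5 The main convergence results

**Theorem 1.** In the setting of Section 2, the following hold for every $\rho$.

(i) For every $n\ge1$, we have $\#\mathcal G_n\le Cn$, $\kappa(V(\mathcal G_n))\le C/n$ and

$$0\le1-\frac{\lambda_i}{\lambda_i(V(\mathcal G_n))}\le\frac{Ci}{n}\qquad(i\ge1).$$

(ii) For every $k$ there are $m_*$, $n_0$ and $J$, depending only on $k$ and $\mathcal T_0$, such that Algorithm 1 uses at most $C_kN$ operations and returns

$$0\le\xi_i-\lambda_i\le\frac{C_k}N,\qquad\inf_{x\in X}\|u_i-x\|_A^2\le\frac{C_k}N\qquad(i\le k).$$

**Theorem 2.** With the same $m_*$ and $n_0$, and any $\theta\in(0,1]$, Algorithm 2 satisfies

$$0\le\lambda_i(V(\mathcal T_l))-\lambda_i\le\frac{C_k}{\#\mathcal T_l}\qquad(i\le k,\ l\ge1).$$

**Remark 1.** By (2) and (3), every space $W$ of dimension $N$ has $\kappa(W)\ge\lambda_{N+1}^{-1}\ge c/N$. Thus, for each $\rho$, the spaces $V(\mathcal G_n)$ attain the Kolmogorov width of $\{Gf:\|f\|_0\le1\}$ in the energy norm, up to a factor independent of $\rho$.

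To organize the proofs, put

$$\Phi(W)=\sum_{i\le m}\lambda_i(W)^{-1},\qquad\|R\|_{W'}=\sup_{0\ne v\in W}\frac{R(v)}{\|v\|_A}.$$

We use three estimates, which are verified in Sections 5.1–5.3.

**(A1)** $\#\mathcal G_n\le Cn$ and $\kappa(V(\mathcal G_n))\le C/n$.

**(A2)** Let $X\subset W\subset V$, with $W$ closed, $\dim X=m$ and $\xi_m\le\lambda_{m+1}-\gamma$ for some $\gamma>0$. With constants depending only on $\mathcal T_0$, $m$ and $\gamma$,

$$\Phi(W)-\Phi(X)\simeq\sum_{i\le m}\|R_i\|_{W'}^2,\qquad\sum_{i\le m}\inf_{x\in X}\|u_i-x\|_A^2\lesssim\Phi(V)-\Phi(X).$$

**(A3)** Run Algorithm 2 with arbitrary marked sets $\mathcal M_l$, and put $\Delta_l=\Phi(V)-\Phi(V(\mathcal T_l))$. Then $\Delta_l\le C_kM_l$. Moreover, for every $\tau>0$,

$$\#\{(l,E):E\in\mathcal M_l,\ \eta_l(E)\ge\theta M_l,\ M_l\ge\tau\}\le C_k/\tau.$$

*Proof of Theorem 1.* Part (i) follows from (A1), (2) and (3).

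For (ii), use (2) to choose $m_*\ge k$ with $\lambda_{m_*+1}\ge\lambda_k+2$ for all $\rho$. Put $\gamma=1/(2m_*)$. By (i), we can choose $n_0$ independently of $\rho$ so that the first $m_*+1$ eigenvalues on $\mathcal G_{n_0}$ have error at most $\gamma$. The gap selected in Step 1 is then at least $(2-\gamma)/m_*\ge2\gamma$. Therefore

$$\lambda_m(V(\mathcal G_{n_0}))\le\lambda_{m+1}-\gamma. \tag{13}$$

Ritz values do not increase in either algorithm, so (A2) applies at every stage.

Consider Step 3, with $W=V(\mathcal G_n)$ and $Y=X+\operatorname{span}\{d_i\}$. Let $d_i^*$ be the exact solution of the $i$-th graph problem. The accuracy $\frac12$ gives

$$R_i(d_i)=\ell(d_i^*,d_i)\ge\tfrac13\|d_i^*\|_\ell\|d_i\|_\ell,$$

and hence $\|R_i\|_{Y'}\ge c\|R_i\|_{W'}$. The new space $X^+$ satisfies $\Phi(X^+)=\Phi(Y)$. Applying (A2) to both $Y$ and $W$, we obtain

$$\Phi(W)-\Phi(X^+)\le(1-c_k)\big(\Phi(W)-\Phi(X)\big).$$

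Choose $J$ with $(1-c_k)^J\le\frac14$, and let $e_n$ be the value of $\Phi(V)-\Phi(X)$ after level $n$. By (A1) and (3),

$$e_{n_0}\le C_k/n_0,\qquad e_n\le C_k/n+e_{n/2}/4.$$

Induction gives $e_n\le C_k/n$. Each summand $\lambda_i^{-1}-\xi_i^{-1}$ of $e_N$ is nonnegative and $\xi_i\le C_k$, which proves the eigenvalue bound. The eigenfunction bound is the second part of (A2).

Recursive bisection costs $O(1)$ per triangle created, and each triangle is tested once. Assembly, prolongation and the Ritz steps cost $C_kn$ on level $n$, as do the solves by (F2). The sum over the levels is at most $C_kN$. ∎

*Proof of Theorem 2.* We may assume $\Delta_l>0$. For $j\le l$, (A3) gives $M_j\ge c_k\Delta_j\ge c_k\Delta_l$. Its counting estimate then gives $\sum_{j\le l}\#\mathcal M_j\le C_k/\Delta_l$. By (F1), $\#\mathcal T_l\le C_k(1+1/\Delta_l)$. Since $\Delta_l\le C_k$, we get $\Delta_l\le C_k/\#\mathcal T_l$, and we conclude as above. ∎

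### 5.1 The estimate of the approximation error

**Lemma 5.** Estimate (A1) holds.

*Proof.* By (5), the function $r\mapsto r\,(1+nw(\log(r_0/r)))^{-1/2}$ has derivative in $(0,1]$. Thus $H_n$ is $1$-Lipschitz and nonincreasing in $n$.

On any triangle $T$ marked in the construction of $\mathcal G_n$ or its predecessors, we therefore have $H_n\le3\operatorname{diam}T\le Ch_T$. For almost every point, the areas of the bisection triangles containing it form a geometric sequence. So the number of marked triangles is

$$\int_\Omega\sum_{\text{marked }T\ni x}|T|^{-1}dx\le C\int_\Omega H_n^{-2}\le Cn+C\int_0^{2n}(1+nw)\,dt\le Cn.$$

By (F1), $\#\mathcal G_n\le Cn$. The stopping rule gives $\operatorname{diam}T\le H_n$ on each $T\in\mathcal G_n$.

Now let $u=Gf$ with $\|f\|_0=1$. We first flatten $u$ at the vertices. Take a smooth function $\chi(t)\in[0,1]$ with $\chi=1$ for $t\le n$, $\chi=0$ for $t\ge2n$ and $|\chi'|+|\chi''|\le C/n$. Put $v=u_z+\chi(u-u_z)$ near each $z$, and $v=u$ on $\Omega_*$. Then $v\in V$. Lemma 3 and (5) give

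$$\|u-v\|_A^2\le C\sum_{j\ge n}w(j)^2+Cn\cdot n^{-2}\le C/n.$$

The function $v$ is in $H^2$ on each cell and is constant for $t\ge2n$. By Lemma 3 and (11),

$$\|\rho^{1/2}r\nabla^2v\|_{0,A_{z,j}}\le C\big(w(j)+1/n\big).$$

Its nodal interpolant $Iv\in V(\mathcal G_n)$ therefore satisfies

$$\|v-Iv\|_A^2\le C\int_\Omega\rho H_n^2|\nabla^2v|^2\le\frac Cn+C\sum_{j<2n}\frac{(w(j)+1/n)^2}{1+nw(j)}.$$

The last sum equals $n^{-1}\sum_{j<2n}(w(j)+1/n)$, which is at most $C/n$. ∎

### 5.2 The estimate of the Ritz values

**Lemma 6.** Estimate (A2) holds.

*Proof.* We work in $W$ with the inner product $a_\rho$. There $G_W$ is positive and compact, with eigenvalues $\lambda_j(W)^{-1}$. The vectors $\hat x_i=\xi_i^{-1/2}x_i$ are orthonormal. The vector $g_i=x_i-\xi_iG_Wx_i$ represents $R_i$ on $W$ and is orthogonal to $X$.

With respect to $X\oplus X^\perp$, positivity of the Schur complement gives

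$$G_W=\begin{pmatrix}\Theta&B^*\\B&F\end{pmatrix}\ge\begin{pmatrix}\Theta&B^*\\B&B\Theta^{-1}B^*\end{pmatrix},\qquad\Theta=\operatorname{diag}(\xi_i^{-1}),\quad B\hat x_i=-\xi_i^{-3/2}g_i.$$

The operator on the right is nonnegative and has rank $m$. Taking its trace yields

$$\Phi(W)\ge\Phi(X)+\sum_i\xi_i^{-2}\|g_i\|_A^2.$$

For the converse, let $y_1,\dots,y_m$ be the first orthonormal eigenvectors of $G_W$, and let $P$ project onto their span. Put

$$s_j=\sum_ia_\rho(\hat x_i,y_j)^2\le1,\qquad\delta=\sum_j(1-s_j)=\sum_i\|(I-P)\hat x_i\|_A^2.$$

Splitting $\Phi(X)=\sum_ia_\rho(G_W\hat x_i,\hat x_i)$ with $P$ shows that $\Phi(X)-\sum_js_j/\lambda_j(W)$ lies in $[0,\delta/\lambda_{m+1}]$. Hence

$$(\xi_m^{-1}-\lambda_{m+1}^{-1})\,\delta\le\Phi(W)-\Phi(X)\le\delta/\lambda_1. \tag{14}$$

Moreover, $\|g_i\|_A\ge(1-\xi_m/\lambda_{m+1})\|(I-P)x_i\|_A$. Together with (2), this proves the equivalence.

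For $W=V$, take $y_j=\lambda_j^{-1/2}u_j$. Its squared distance from $X$ is $1-s_j$, so the left inequality in (14) gives the remaining claim. ∎

### 5.3 The estimate of the marked edges

The argument below adapts the analysis of the orthogonal greedy algorithm by DeVore and Temlyakov [20], with (12) in place of their $\ell^1$ hypothesis. A dyadic analysis of maximum marking also appears in [15].

**Lemma 7.** Estimate (A3) holds.

*Proof.* Fix $l$, and let $I$ be nodal interpolation on $\mathcal T_l$. The Bramble–Hilbert lemma and scaling give $\|v-Iv\|_{L^\infty(T)}\le C\|\nabla^2v\|_{L^1(T)}$. We have $R_i(v)=R_i(v-Iv)$ and

$$R_i(v)=\sum_E\int_E[\![\rho\,\partial_{\mathbf n}x_i]\!]\,v-\xi_i\int_\Omega x_iv. \tag{15}$$

Estimate each edge term from the side with the larger coefficient. By (12),

$$|R_i(Gf)|\le CM_l\|\rho^{1/2}\nabla^2Gf\|_{L^1(\Omega)}\le CM_l\|f\|_0.$$

For $g_i=x_i-\xi_iGx_i$, we have $\|g_i\|_A^2=-\xi_iR_i(Gx_i)$ and $\|g_i\|_0^2=R_i(Gg_i)$. Consequently,

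$$\|g_i\|_A^2+\|g_i\|_0\le C_kM_l.$$

By (13) and (A2), $\Delta_l\le C_kM_l$. Since $Gx_i$ is bounded by (12), we also get

$$h_T\|x_i\|_{0,T}\le C_k(h_T^2+h_TM_l). \tag{16}$$

The definition of $\eta_l$ and the bound $\|x_i\|_A\le C_k$ show that $M_l\le C_k$.

Consider the marked edges with $\eta_l(E)\ge\theta M_l$. Call such an edge *small* if both adjacent triangles have area at most $\beta M_l$, and *large* otherwise. The constant $\beta\in(0,1)$ is fixed below.

Let $\phi_E\in V(\mathcal T_{l+1})$ be the hat function at the midpoint of a small edge $E$. It vanishes on all other edges of $\mathcal T_l$, and $\|\phi_E\|_A^2\le C\rho_E$. Testing (15) with $\phi_E$ and using (16), we find

$$\theta^2M_l^2\le\eta_l^2(E)\le C\sum_i\frac{R_i(\phi_E)^2}{\|\phi_E\|_A^2}+C_k\beta M_l^2.$$

Fix $\beta$ so that the last term can be absorbed. At most three of the $\phi_E$ are nonzero on any triangle of $\mathcal T_l$. Summing and using (A2), we obtain

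$$M_l^2\,\#\{\text{small edges in pass }l\}\le C_k\sum_i\|R_i\|_{V(\mathcal T_{l+1})'}^2\le C_k(\Delta_l-\Delta_{l+1}).$$

Now consider all passes with $\tau\le M_l<2\tau$. In the first of them, $\Delta_l\le C_k\tau$. Since $\Delta_l$ is nonnegative and nonincreasing, these passes contain at most $C_k/\tau$ small edges altogether.

Each large edge in these passes belongs to a triangle of area greater than $\beta\tau$, which is then bisected. The whole bisection forest has at most $2|\Omega|/(\beta\tau)$ such triangles, and each accounts for at most three marked edges. Summing over $\tau,2\tau,4\tau,\dots$ completes the proof. ∎

## 6 Examples and lower bounds

**Example 1.** For $d\in\{2,3\}$, let

$$\Omega=(0,3)^d,\qquad Q_1=(0,1)^d,\qquad Q_2=(1,2)^d,\qquad Q=Q_1\cup Q_2.$$

Put $\rho=\mu\ge1$ on $Q$ and $\rho=1$ on $D=\Omega\setminus\overline Q$. The closures of $Q_1$ and $Q_2$ meet only at $z=(1,\dots,1)$, and we write $r=|x-z|$. Fix a mesh $\mathcal T_0$ that resolves $Q$. Let $(\lambda_D,u_D)$ be the first Dirichlet eigenpair of the Laplacian on $D$, with $u_D>0$ normalized and extended by zero.

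Unlike the checkerboard tested in [1], this example has a stiff cell that does not touch $\partial\Omega$. The test function in the next lemma reflects the $\sqrt\mu$ conductance of a planar corner contact found by Keller [21].

**Lemma 8.** We have $\lambda_1\le\lambda_D-c\mu^{-1/2}$ for $d=2$, and $\lambda_1\le\lambda_D-c$ for $d=3$.

*Proof.* The functional $F(\phi)=\lambda_Db(u_D,\phi)-a_\rho(u_D,\phi)$ does not depend on $\mu$. It is nonnegative for bounded $0\le\phi\in V$, as one sees by testing the equation of $u_D$ with $\phi\min\{u_D/\delta,1\}$ and letting $\delta\to0$.

Let $\delta_1$ and $\delta_2$ be the distances to $Q_1\cup\partial\Omega$ and to $Q_2$, and put $\psi=\delta_1/(\delta_1+\delta_2)$. Then $\psi=0$ on $Q_1\cup\partial\Omega$, $\psi=1$ on $Q_2$ and $|\nabla\psi|\le C/r$.

For $d=3$, take $\omega=\psi\in V$, so that $\|\omega\|_A^2\le C$. For $d=2$, take $\omega=r^\nu\psi\in V$ with $\nu=\mu^{-1/2}$, so that

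$$\|\omega\|_A^2\le C\int_0^3(\mu\nu^2+1)\,r^{2\nu-1}dr\le C\sqrt\mu.$$

In both cases, $\omega$ dominates a fixed smooth bump $\zeta\ge0$ centred on a face of $Q_2$ that does not contain $z$. Hopf's lemma gives $F(\zeta)>0$, so $F(\omega)\ge c$. For $v=u_D+s\omega$ with $s>0$,

$$\|v\|_A^2-\lambda_D\|v\|_0^2\le-2cs+s^2\|\omega\|_A^2.$$

Take $s$ to be a small multiple of $\mu^{-1/2}$ for $d=2$, and a small constant for $d=3$. Since $\|v\|_0\le C$, the claim follows. ∎

### 6.1 The planar case

**Theorem 3.** Let $d=2$. For every sufficiently small $\varepsilon$, there is a contrast $\mu\simeq\varepsilon^{-2}$ with the following properties.

(i) Let $W\subset V$ be a space of piecewise polynomials of degrees at most $p_T\ge1$ on any finite partition of $\Omega$ into convex polygons $T$. If $\lambda_1(W)-\lambda_1\le\varepsilon$, then

$$\sum_T\log(1+p_T)\ge c/\varepsilon.$$

(ii) Every $\mathcal T\in\mathbb T$ with $\lambda_1(V(\mathcal T))-\lambda_1\le\varepsilon$ has $|\log h_{\min}|\ge c/\varepsilon$. Consider any loop that starts from a mesh of bounded size and, in each pass, refines at least one element and each element by boundedly many generations. To reach accuracy $\varepsilon$, it needs at least $c/\varepsilon$ passes, and $\sum_l\#\mathcal T_l\ge c/\varepsilon^2$.

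(iii) Replace the marking in Algorithm 2 by Dörfler marking, so that $\mathcal M_l$ contains an edge with maximal indicator and $\sum_{E\in\mathcal M_l}\eta_l^2(E)\ge\theta\sum_E\eta_l^2(E)$. Then any mesh of the loop with error at most $\varepsilon$ in $\lambda_1$ has at least $c_k\varepsilon^{-3/2}$ elements.

For the loops, the constants and the threshold on $\varepsilon$ also depend on the stated bounds and parameters.

*Proof.* Suppose that, for some $n\ge1$, a subspace $W\subset V$ satisfies

$$\|v\|_{0,Q}^2\le n\,|v|_{1,Q}^2\qquad\forall v\in W. \tag{17}$$

Take $v\in W$ with $\|v\|_0=1$, and let $g\in H_0^1(D)$ solve $-\Delta g=v$. Then $|g|_{1,D}\le\lambda_D^{-1/2}$.

The corners of $D$ have angles $\pi/2$ or $3\pi/2$, with two separate right angles at $z$. By corner regularity [22], $g$ is bounded in $H^{8/5}$ on each unit square of $D$. In particular, $\|\partial_{\mathbf n}g\|_{0,\partial D}\le C$. Green's formula, the trace inequality on $Q_1$ and $Q_2$, and (17) give

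$$\begin{aligned}
1&=\int_D\nabla g\cdot\nabla v-\int_{\partial D}\partial_{\mathbf n}g\,v+\|v\|_{0,Q}^2\\
&\le\lambda_D^{-1/2}|v|_{1,D}+C\sqrt n\,|v|_{1,Q}\le\big(\lambda_D^{-1}+Cn/\mu\big)^{1/2}\|v\|_A.
\end{aligned}$$

Thus $\lambda_1(W)\ge\lambda_D-Cn/\mu$. Choose $\mu\simeq\varepsilon^{-2}$ so that Lemma 8 gives $\lambda_1\le\lambda_D-2\varepsilon$. Then

$$\lambda_1(W)-\lambda_1\le\varepsilon\quad\Longrightarrow\quad n\ge c/\varepsilon. \tag{18}$$

(i) A polynomial $q$ of degree less than $p$ on $[a,b]\subset[0,\infty)$ satisfies

$$\Big(\int_a^b|q|\,dr\Big)^2\le C\log(1+p)\int_a^b(r-a)\,q^2\,dr. \tag{19}$$

Indeed, after scaling to $[0,1]$, the Nikolskii inequality $\|q\|_\infty\le Cp^2\|q\|_{L^1}$ shows that $[cp^{-2},1]$ carries at least half of $\|q\|_{L^1}$. The Cauchy–Schwarz inequality on that interval gives (19).

Put $S=\sum_T\log(1+p_T)$. Functions in $W$ are continuous, and a ray from $z$ meets each polygon in at most one interval. Along almost every ray in $Q_j$, summing (19) over these intervals gives

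$$\sup|v-v(z)|^2\le CS\int r\,|\partial_rv|^2\,dr.$$

Integration over the rays yields $\|v-v(z)\|_{0,Q_j}^2\le CS|v|_{1,Q_j}^2$. Friedrichs' inequality on $Q_1$ then gives $|v(z)|^2\le CS|v|_{1,Q_1}^2$. So (17) holds with $n=CS$, and (18) applies.

(ii) For $v\in V(\mathcal T)$, use (19) on an initial segment of each ray, of length $ch_{\min}$, where $v$ is linear. Use the Cauchy–Schwarz inequality on the rest of the ray. This gives (17) with $n=C(1+|\log h_{\min}|)$, and (18) proves the first claim. Each pass increases $|\log h_{\min}|$ by a bounded amount and adds at least one element, which proves the others.

(iii) For large $\mu$, the first discrete eigenfunction satisfies $\|x_1\|_{L^1(D)}\ge c_k$ on every mesh of the loop. Otherwise, since $\|x_1\|_A\le C_k$, compactness would give a function in $V$ of unit $L^2$ norm that vanishes on $D$ and has zero gradient on $Q$. This is impossible.

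Hence $c_k\le\sum_{T\subset\overline D}h_T\|x_1\|_{0,T}$, and the Cauchy–Schwarz inequality gives

$$\sum_E\eta_j^2(E)\ge c_k/\#\mathcal T_j.$$

Let $\mathcal T_{l+1}$ have accuracy $\varepsilon$ and $N$ elements. By (ii), $l\ge c_k/\varepsilon$. Every pass marks a maximal edge, so (A3) shows that at least half of the first $l$ passes have $M_j\le C_k/l$. Each of these marks at least $c_kl^2/N$ edges. Every marked edge adds an element, so $N\ge c_kl^3/N$. ∎

**Remark 2.** In this example, the quantity $C_h^\rho$ of [1] is at least $c\varepsilon^{-2}$ on every mesh of accuracy $\varepsilon$. On a mesh of optimal size, it is therefore of the order of the squared number of elements. Also, by Theorem 2, maximum marking reaches accuracy $\varepsilon$ with $\sum_l\#\mathcal T_l\le C_k\varepsilon^{-2}$, so the exponent in part (ii) is sharp. Algorithm 1 avoids this cost by doubling the refinement depth at each level.

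### 6.2 The three-dimensional case

The obstruction here is a point contact, which also underlies Xu's counterexample for weighted projections [23].

**Theorem 4.** Let $d=3$. There is $c>0$ such that, for any finite family of finite-dimensional spaces $W\subset V\cap C(\overline\Omega)$, some $\mu$ gives $\lambda_1(W)-\lambda_1\ge c$ for all of them. In particular, for any $N$ and $p$, this applies to all Lagrange spaces of degree at most $p$ on bisection refinements of $\mathcal T_0$ with at most $N$ elements.

*Proof.* Fix $W$. The value $\lambda_1(W)$ is nondecreasing in $\mu$. If it stays bounded, a subsequence of normalized minimizers converges in $W$ to a function $v$ with $\nabla v=0$ on $Q$. The boundary condition gives $v=0$ on $Q_1$, and continuity at $z$ gives $v=0$ on $Q_2$. Hence $v\in H_0^1(D)$.

In either case, $\lim_{\mu\to\infty}\lambda_1(W)\ge\lambda_D$. Since the family is finite, Lemma 8 completes the proof. ∎

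## 7 Conclusion

For scalar coefficients that are piecewise constant on a fixed planar triangulation, linear elements deliver the first $k$ eigenvalues to accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ operations, however large the jumps are. This order is the best that conforming piecewise polynomial Galerkin methods can guarantee uniformly in the coefficient. Maximum marking attains the same mesh size, although the adaptive loop has quadratic cumulative size in the worst case.

The constants, including the parameters of Algorithm 1, are not computed explicitly, and rounding errors on the very small elements are not analyzed. The planar lower bounds do not cover nonconforming methods or spaces enriched with singular functions.

## References

1. J. Guo, Q. Liang, X. Xu, Local multilevel preconditioned Jacobi–Davidson method for elliptic eigenvalue problems on adaptive meshes, arXiv:2511.18996 (2025).
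2. R. B. Kellogg, On the Poisson equation with intersecting interfaces, *Appl. Anal.* 4 (1975), 101–129.
3. X. Dai, J. Xu, A. Zhou, Convergence and optimal complexity of adaptive finite element eigenvalue computations, *Numer. Math.* 110 (2008), 313–355.
4. C. Carstensen, J. Gedicke, An adaptive finite element eigenvalue solver of asymptotic quasi-optimal computational complexity, *SIAM J. Numer. Anal.* 50 (2012), 1029–1057.
5. F. D. Gaspoz, P. Morin, Convergence rates for adaptive finite elements, *IMA J. Numer. Anal.* 29 (2009), 917–936.
6. S. Zhang, Why the Kellogg mesh is radial: a mathematical explanation of a classical computational benchmark, arXiv:2608.22991 (2026).
7. M. Petzoldt, Regularity results for Laplace interface problems in two dimensions, *Z. Anal. Anwend.* 20 (2001), 431–455.
8. P. Oswald, On the robustness of the BPX-preconditioner with respect to jumps in the coefficients, *Math. Comp.* 68 (1999), 633–650.
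9. L. Chen, M. Holst, J. Xu, Y. Zhu, Local multilevel preconditioners for elliptic equations with jump coefficients on bisection grids, *Comput. Vis. Sci.* 15 (2012), 271–289.
10. I. Koutis, G. L. Miller, A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians, *Proc. 18th ACM–SIAM SODA* (2007), 1002–1011.
11. E. G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, *SIAM J. Numer. Anal.* 46 (2008), 3264–3284.
12. C. Bernardi, R. Verfürth, Adaptive finite element methods for elliptic equations with non-smooth coefficients, *Numer. Math.* 85 (2000), 579–608.
13. Z. Chen, S. Dai, On the efficiency of adaptive finite element methods for elliptic problems with discontinuous coefficients, *SIAM J. Sci. Comput.* 24 (2002), 443–462.
14. L. Diening, C. Kreuzer, R. Stevenson, Instance optimality of the adaptive maximum strategy, *Found. Comput. Math.* 16 (2016), 33–68; arXiv:1306.0377.
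15. Y. Li, Rate optimality of AFEM with maximum marking, arXiv:2611.03387 (2026).
16. P. Binev, W. Dahmen, R. DeVore, Adaptive finite element methods with convergence rates, *Numer. Math.* 97 (2004), 219–268.
17. W. Hackbusch, On the computation of approximate eigenvalues and eigenfunctions of elliptic operators by means of a multi-grid method, *SIAM J. Numer. Anal.* 16 (1979), 201–215.
18. E. Ovtchinnikov, Cluster robustness of preconditioned gradient subspace iteration eigensolvers, *Linear Algebra Appl.* 415 (2006), 140–166.
19. L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.* 87 (1989), 149–169.
20. R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.* 5 (1996), 173–187.
21. J. B. Keller, Effective conductivity of periodic composites composed of two very unequal conductors, *J. Math. Phys.* 28 (1987), 2516–2520.
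22. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
23. J. Xu, Counterexamples concerning a weighted $L^2$ projection, *Math. Comp.* 57 (1991), 563–568.
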